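# Small Constant Learning Rates Are Safe for Multi-Step Differential TD If and Only If Its Lookaheads Are Coprime

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential temporal difference (TD) learning estimates value functions in average reward reinforcement learning (RL). Its on-policy $n$-step version converges almost surely for every $n$ under diminishing learning rates. We ask whether it has a constant learning rate that is safe, meaning stable on every finite ergodic problem, as discounted tabular TD does. We prove that for $n\ge2$ it has none. For every choice of hyperparameters, there is a tabular on-policy problem on which the expected norm of the iterates grows exponentially. For $n\ge3$ and small learning rates, the divergence is almost sure. We then classify all finite averages of multi-step returns: every sufficiently small learning rate is safe if and only if the lookaheads have greatest common divisor one. In particular, giving any positive weight to the $(n-1)$-step return repairs the algorithm.

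## 1 Introduction

Differential TD (Wan et al., 2021) uses one TD error to learn both the differential value function and the average reward of a policy. Blaser et al. (2026) introduced its $n$-step version and analyzed it under ordinary diminishing learning rates. In the on-policy case, they proved almost sure convergence for every $n$ and every value of the parameter $\eta$ that scales the average reward update. Antrobius and Zhang (2026) then showed that the associated ODE can be unstable off-policy. These results suggest that instability requires off-policy data.

An agent that never stops learning, however, usually keeps its learning rate $\alpha$ constant. On a fixed problem, stability of the ODE gives bounded second moments once $\alpha$ is below a threshold (Srikant and Ying, 2019). That threshold depends on the transition matrix, which the agent does not know. Discounted tabular on-policy $n$-step TD has no such difficulty. For every $\alpha\le1$, its update is a convex combination of the old value and a discounted target, so its iterates stay bounded. This leads to our question:

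> *Does on-policy $n$-step differential TD have a constant learning rate that is stable on every problem?*

The answer is yes for $n=1$ and no for every $n\ge2$. To see why, consider an error pattern that repeats every $n$ steps along the trajectory, up to a small phase shift $\theta$. The $n$-step return damps this pattern only at order $\theta^2$. For $n\ge3$, the lag of the average reward estimate can amplify it at order $\eta\alpha\theta$. Amplification wins when $\theta$ is small, and large state spaces allow arbitrarily small $\theta$. The ODE cannot detect this effect, since it sends $\alpha$ to zero first. For $n=2$ this amplification vanishes, and we need a different mechanism.

We make three contributions. First, we prove that no constant learning rate is safe for any $n\ge2$. Second, for $n\ge3$ and small learning rates, we prove almost sure divergence on an irreducible aperiodic chain. Third, we determine exactly which finite averages of multi-step returns are safe at all small learning rates. The positive direction rests on a Lyapunov function that is nonincreasing along every state sequence, so it involves neither the number of states nor a mixing time.

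## 2 Background

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the all-one vector, $e_s$ for a standard basis vector, and $\lambda_{\max}$ for the spectral radius.

A fixed policy in a finite Markov decision process (MDP) generates states $S_t$, actions $A_t$ and rewards $R_{t+1}=r(S_t,A_t)$. We abbreviate $R_{t+1:t+k}\doteq\sum_{j=1}^kR_{t+j}$. We call the MDP and the policy together a *problem*. All learning in this paper is on-policy.

A *compound return* averages multi-step returns (Sutton and Barto, 2018). It is specified by a probability vector $w=(w_1,\dots,w_n)$ with $w_n>0$. The $n$-step return is the case $w_n=1$. We define
$$\gcd(w)\doteq\gcd\{k:w_k>0\},\quad W(z)\doteq\sum_kw_kz^k,\quad \bar w_k\doteq\sum_{j>k}w_j,\quad \bar n\doteq\sum_kkw_k=\sum_{k=0}^{n-1}\bar w_k.$$

## 3 Multi-Step Differential Temporal Difference Learning

Fix $\alpha,\eta>0$ and let $\beta\doteq\eta\alpha$. Once $S_{t+n}$ has been observed, the algorithm computes
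$$\delta_t=\sum_kw_k\big(R_{t+1:t+k}-kJ_t+v_t(S_{t+k})\big)-v_t(S_t),$$
$$v_{t+1}=v_t+\alpha\delta_te_{S_t},\qquad J_{t+1}=J_t+\tfrac{\eta}{\bar n}\alpha\delta_t.\tag{1}$$
For $w_n=1$, this is the on-policy algorithm of Blaser et al. (2026) with a constant learning rate.

As in Wan et al. (2021), we eliminate $J_t$. With $\Sigma_t\doteq e^\top v_t$, the quantity $\bar nJ_t-\eta\Sigma_t$ is constant. Hence $v_{t+1}=M_tv_t+b_t$, where $b_t$ is uniformly bounded and
$$M_t\doteq I+\alpha e_{S_t}\Big(\sum_kw_ke_{S_{t+k}}-e_{S_t}-\eta e\Big)^{\!\top}.$$
We mostly study the homogeneous recursion
$$v_{t+1}=M_tv_t,\tag{2}$$
which is (1) with zero rewards and $\bar nJ_0=\eta\Sigma_0$.

A counterexample for (2) started at $f$ also gives one for (1) started at zero. Let the action name the successor state, and set $r(s,a)=f(a)-f(s)-\eta e^\top f/\bar n$. If $v_0=0$ and $J_0=0$, then $v_t+f$ follows (2).

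## 4 Stability of Differential Temporal Difference Learning

**Assumption 4.1 (Ergodicity).** The chain $\{S_t\}$ is finite, irreducible and aperiodic.

**Definition 4.2.** A learning rate $\alpha$ is *safe* for $(w,\eta)$ if (1) satisfies $\sup_t\mathbb E\|v_t\|<\infty$ for every problem satisfying Assumption 4.1 and every initialization.

**Theorem 4.3.** *Fix $w$ and $\eta>0$.*

*(a) If $\gcd(w)=1$, every $\alpha\le c(w)\min\{\eta,1/\eta\}$ is safe, where $c(w)>0$ depends only on $w$. All moments of $v_t$ are then bounded.*

*(b) If $\gcd(w)\ge3$, no $\alpha$ is safe.*

*(c) If $\gcd(w)=2$, at most finitely many $\alpha$ are safe. For the two-step return, none is.*

*The counterexamples in (b) and (c) satisfy $\limsup_t\frac1t\log\mathbb E\|v_t\|>0$.*

**Corollary 4.4.** *All sufficiently small learning rates are safe if and only if $\gcd(w)=1$. The $n$-step algorithm has a safe learning rate if and only if $n=1$.*

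For $\beta<2$, the divergence is not merely a drift of the constant offset. Indeed, (2) gives $|\Sigma_{t+1}-(1-\beta)\Sigma_t|\le\alpha(\max v_t-\min v_t)$, so differences between values must grow as well.

We prove the three parts in turn.

### 4.1 Coprime Lookaheads

Consider (2) along an arbitrary state sequence. Let $\epsilon\doteq\alpha\max\{\eta,1/\eta\}$ and assume $\epsilon\le1$. Then $\alpha$, $\beta$ and $\alpha/\eta$ are all at most $\epsilon$. In this subsection, $C$ denotes constants that depend only on $w$.

At time $t$, write $x_k\doteq v_t(S_{t+k})$ for $0\le k\le n$, and define
$$g_t\doteq\sum_kw_k(x_k-x_0),\qquad u_t\doteq\eta\Sigma_t,\qquad h_t\doteq\alpha\delta_t=\alpha(g_t-u_t),$$
$$D_t\doteq\sum_kw_k(x_k-x_0)^2,\qquad Z_t\doteq\alpha D_t+u_t^2/\eta,\qquad \Lambda_t\doteq\max_{j,k}(x_j-x_k)^2.$$
Since $g_t^2\le D_t$ and $\beta\le1$, we have
$$u_t^2\le\eta Z_t,\qquad h_t^2\le2\alpha Z_t.\tag{3}$$
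Our Lyapunov function corrects the energy $E_t\doteq\|v_t\|^2+\Sigma_t^2/(\alpha\bar n)$ using the mean and variance of the upcoming values:
$$X_t\doteq\frac1{\bar n}\sum_{k<n}\bar w_kx_k,\qquad Q_t\doteq\sum_{k<n}\bar w_k(x_k-X_t)^2,\qquad V_t\doteq E_t-2X_t\Sigma_t-\alpha Q_t.$$

**Lemma 4.5.** *For every $w$, $\;V_{t+1}-V_t\le-Z_t/\bar n+C\sqrt\epsilon\,(Z_t+\alpha\Lambda_t)$.*

*Proof.* We drop the index $t$. For any $y_0,\dots,y_n$,
$$\sum_{k<n}\bar w_k(y_{k+1}-y_k)=\sum_kw_k(y_k-y_0).$$
Let $X^+$ and $Q^+$ be computed from $(x_1,\dots,x_n)$ in place of $(x_0,\dots,x_{n-1})$. Taking $y_k=x_k$ and then $y_k=(x_k-X)^2$ gives
$$X^+=X+g/\bar n,\qquad Q^+=Q+D+2(x_0-X)g-g^2/\bar n.$$
The update adds $h$ to those $x_k$ with $S_{t+k}=S_t$. Thus $X_{t+1}=X^++\theta h$ with $\theta\in[0,1]$, and $Q_{t+1}=Q^++\xi$ with $|\xi|\le C(|h|\sqrt\Lambda+h^2)$. Also $\|v_{t+1}\|^2=\|v\|^2+2x_0h+h^2$ and $\Sigma_{t+1}=\Sigma+h$. Substituting,
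$$V_{t+1}-V_t=-\alpha D-\frac{2u^2}{\eta\bar n}+\Big[\frac{\alpha u^2}{\bar n}-2\alpha(x_0-X)u+(1-2\theta)h^2-\frac{2\theta hu}{\eta}-\alpha\xi\Big].$$
The first two terms sum to at most $-Z/\bar n$. By (3), the five bracketed terms are bounded by constant multiples of
$$\beta Z,\qquad\sqrt\beta\sqrt{\alpha\Lambda Z},\qquad\alpha Z,\qquad\sqrt{\alpha/\eta}\,Z,\qquad\alpha\big(\sqrt{\alpha\Lambda Z}+Z\big),$$
respectively. ∎

Coprimality is used only to control $\Lambda_t$.

**Lemma 4.6.** *If $\gcd(w)=1$, there is $j_0=j_0(w)$ such that $\alpha\Lambda_t\le C\sum_{j=0}^{j_0}Z_{t+j}$.*

*Proof.* Join the nonnegative integers $j$ and $j+k$ whenever $w_k>0$. This graph is connected, because every large integer is a sum of lookaheads. Choose $j_0$ so that $0,\dots,n$ are connected by edges with $j\le j_0$. For each such edge,
$$|v_t(S_{t+j+k})-v_t(S_{t+j})|\le\sqrt{D_{t+j}/w_k}+\sum_{i<j}|h_{t+i}|.$$
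Sum along connecting paths, square, and apply (3). ∎

*Proof of Theorem 4.3(a).* The two lemmas give $V_{t+1}-V_t\le-Z_t/\bar n+\kappa\sum_{j=0}^{j_0}Z_{t+j}$ with $\kappa=C\sqrt\epsilon$. Define
$$\tilde V_t\doteq V_t-\kappa\sum_{j<j_0}(j_0-j)Z_{t+j}.$$
If $\epsilon$ is small enough that $\kappa(j_0+1)\le1/(2\bar n)$, then
$$\tilde V_{t+1}-\tilde V_t\le-Z_t/(2\bar n).\tag{4}$$
The definitions give $|V_t-E_t|\le(\sqrt{\alpha\bar n}+\alpha\bar n)E_t$ and $Z_t\le C\epsilon E_t$. With (3), they also give $E_{t+1}\le CE_t$. Hence $E_t/2\le\tilde V_t\le2E_t$ once $\epsilon\le c(w)$. In particular, along every state sequence,
$$E_T+\frac1{\bar n}\sum_{t<T}Z_t\le4E_0.$$

Now let Assumption 4.1 hold. The quantity $\tilde V_t$ is a positive definite quadratic form in $v_t$, determined by the finite Markov chain $Y_t\doteq(S_t,\dots,S_{t+j_0+n})$.

Suppose that $\tilde V_t$ is almost surely constant when started from some $(Y_0,v_0)$. By (4), every $Z_t$ vanishes. By (3) and Lemma 4.6, $v_t=v_0$ and $\Lambda_t=0$ for all $t$. Irreducibility then makes $v_0$ a constant vector, and $\Sigma_0=0$ forces $v_0=0$.

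Fix $q\ge1$. The sets of initial conditions with $\mathbb E\tilde V_T^q<1$ are open and increase with $T$. We have just shown that they cover the compact set $\{\tilde V_0=1\}$. Hence $\mathbb E\tilde V_T^q\le\rho\tilde V_0^q$ for some $T$, some $\rho<1$, and all initial conditions.

By the Markov property, $\mathbb E\|M_{s+t}\cdots M_s\|^{2q}$ decays exponentially in $t$, uniformly in $s$. Since $b_t$ is bounded, Minkowski's inequality gives $\sup_t\mathbb E\|v_t\|^{2q}<\infty$ for (1). ∎

### 4.2 Greatest Common Divisor at Least Three

All our counterexamples split into independent laps. The next lemma reduces divergence to a property of the mean lap matrix.

**Lemma 4.7.** *Suppose there are times $0=t_0<t_1<\cdots$ and i.i.d. pairs $(t_k-t_{k-1},G_k)$ such that, in (2), $v_{t_k}$ equals $G_k\cdots G_1v_0$ up to a signed permutation of coordinates. Let $\kappa\doteq1+\alpha+\beta$. If $\mathbb E(2\kappa)^{t_1}<\infty$ and $\lambda_{\max}(\mathbb EG_1)>1$, then $\limsup_t\frac1t\log\mathbb E\|v_t\|>0$ for some $v_0$.*

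*Proof.* Every $M_t$ has $\ell_1$ operator norm at most $\kappa$. For any $c>0$, splitting on the event $\{t_k\le ck\}$ gives
$$\|(\mathbb EG_1)^kv_0\|_1\le\mathbb E\|v_{t_k}\|_1\le\sum_{t\le ck}\mathbb E\|v_t\|_1+2^{-ck}\big(\mathbb E(2\kappa)^{t_1}\big)^k\|v_0\|_1.$$
The last term is bounded when $c$ is large. The left side grows exponentially for some real $v_0$. ∎

The *ring* has states $\mathbb Z_N$, with $N>n$, and transitions $s\to s+1$. We always take $S_0=0$. The process is *at window $s$* at time $t$ if $(S_t,\dots,S_{t+n-1})=(s,\dots,s+n-1)$. Moving to window $s+1$ applies the update
$$T_s\doteq I+\alpha e_sd_s^\top,\qquad d_s\doteq\sum_kw_ke_{s+k}-e_s-\eta e.$$
A *loop at $s$* is an extra transition $s+n-1\to s$, taken with probability $p$. When it is taken, the process returns to window $s$ after $n$ updates. We denote their product by $L_s$.

Let $K$ be $T_0$ followed by the relabeling $s\mapsto s-1$. A full circuit of the ring applies $T\doteq T_{N-1}\cdots T_0=K^N$. The matrix $K$ is the companion matrix of
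$$f_N(z)=z^N-1-\alpha(W(z)-1)+\beta\sum_{j<N}z^j=\frac{z^N-F(z)}{H(z)},\tag{5}$$
where
$$H(z)\doteq\frac{z-1}{z-1+\beta},\qquad F(z)\doteq1+\alpha(W(z)-1)H(z).$$

**Lemma 4.8.** *If $\gcd(w)\ge3$, then $\liminf_{N\to\infty}\lambda_{\max}(T)>1$.*

*Proof.* Let $\omega\doteq\exp(2\pi i/\gcd(w))$. Then $W(\omega)=F(\omega)=1$ and $\omega W'(\omega)=\bar n$. Since $\omega$ is not real, neither is $H(\omega)$. Therefore
$$\frac{d}{d\theta}\big|F(\omega\exp(i\theta))\big|^2\Big|_{\theta=0}=-2\alpha\bar n\operatorname{Im}H(\omega)\ne0.$$
So $|F(z_0)|>1$ for some nonreal $z_0$ on the unit circle.

Choose $N$-th roots of unity $\zeta_N\to z_0$. The functions $y\mapsto\exp(y)-F(\zeta_N\exp(y/N))$ converge locally uniformly to $\exp(y)-F(z_0)$. By Hurwitz's theorem, they have zeros $y_N\to\log F(z_0)$. Then $z=\zeta_N\exp(y_N/N)$ is a root of $f_N$, and $|z|^N\to|F(z_0)|>1$. ∎

*Proof of Theorem 4.3(b).* Choose $N\equiv1\pmod n$ with $\lambda_{\max}(T)>1$, and add a loop at $0$. The chain is irreducible and has cycles of coprime lengths $N$ and $n$, so Assumption 4.1 holds. The laps between visits to window $0$ are i.i.d. and have bounded length. Their mean matrix $(1-p)T+pL_0$ has spectral radius above one for small $p$. Lemma 4.7 applies. ∎

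The number of states need only be proportional to $1/\alpha$.

**Proposition 4.9.** *Fix the $n$-step return with $n\ge3$, $\eta>0$, and $c>2\pi\tan(\pi/n)$. For all small $\alpha$, the counterexample can be chosen with at most $c/(\eta\alpha)+n$ states.*

*Proof.* Let $N\ge c/\beta$ be minimal with $N\equiv1\pmod n$. Put $\zeta\doteq\exp\big(2\pi i(N-1)/(nN)\big)$, so that $\zeta^N=1$ and $\zeta^n=\exp(-2\pi i/N)$.

On $|y|\le1$, the map $y\mapsto\log F(\zeta\exp(y/N))$ and its derivative are $O(\alpha^2)$. It therefore has a fixed point $y=\alpha(\zeta^n-1)H(\zeta)+O(\alpha^4)$, and $\exp(y)$ is an eigenvalue of $T$. Since $H(\zeta)=1+\frac\beta2\big(1+i\cot\frac\pi n\big)+O(\alpha^2)$,
$$\operatorname{Re}y=\frac{\pi\alpha}{N^2}\Big(N\beta\cot\frac\pi n-2\pi\Big)+O(\alpha^4)>0.\qquad∎$$

Growth of an expectation could be caused by rare trajectories. The next theorem shows that typical trajectories can diverge too.

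**Theorem 4.10.** *Consider the $n$-step return with $n\ge3$, and let $\alpha(1+\eta)<1$. There is a chain satisfying Assumption 4.1 such that, for Lebesgue almost every $v_0$, the recursion (2) satisfies $\lim_t\frac1t\log\|v_t\|>0$ almost surely.*

*Proof.* Take a ring with a loop at $0$ and with $N\equiv1\pmod n$ large. During the loop we have $S_{t+n}=S_t$, so
$$L_0=I-qe^\top,\qquad q\doteq\sum_{j<n}\beta(1-\beta)^je_j.$$
Both lap matrices are invertible, since $\det L_0=(1-\beta)^n$ and $f_N(0)=\alpha+\beta-1$. By Lemmas 4.8, B.1 and B.2, their random product has a positive top Lyapunov exponent for small $p$. Lemma A.1 and Fubini's theorem give the claim along lap times. Laps have bounded length, so it extends to all times. ∎

### 4.3 Greatest Common Divisor Two

Now $\omega=-1$ is real, and the preceding argument fails. Instead we start from a bipartite chain, on which the alternating vector $\chi(s)\doteq(-1)^s$ is fixed by every update. We then add a rare transition that breaks the parity. Such a transition would normally damp $\chi$. We show that, after many loops are inserted, it can amplify $\chi$.

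Here $n$ is even and $\bar w_{2i}=\bar w_{2i+1}$. Hence
$$1-W(z)=(1-z^2)U(z),\qquad U(z)\doteq\sum_i\bar w_{2i}z^{2i}.$$
On the unit circle, $W(z)=1$ only at $z=\pm1$, where $U=\bar n/2$. So $U$ has no zero on the unit circle. Also $U\ge1$ on the real line.

The effect of one loop is measured by $\sigma\doteq\sum_{j<n}(-1)^j\hat\delta_j$, where
$$\hat\delta_j\doteq-\frac{\eta n}{\bar n}\bar w_{n-1-j}+\sum_{i<j}(\alpha w_{n-j+i}-\beta)\hat\delta_i,\qquad0\le j<n.\tag{6}$$
The differences $\Delta_i\doteq\hat\delta_{2i}-\hat\delta_{2i+1}$ satisfy
$$\Delta_i=\beta\hat\delta_{2i}+\alpha\sum_{k<i}w_{n-2(i-k)}\Delta_k.\tag{7}$$
For fixed $w$ and $\eta$, it follows that $\sigma=\sum_i\Delta_i$ is a polynomial in $\alpha$ of the form $-\frac n2\eta^2\alpha+O(\alpha^2)$. It thus has finitely many zeros. For $n=2$ it equals $-\eta^2\alpha$. It therefore suffices to construct a counterexample whenever $\sigma\ne0$.

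**The bipartite chain.** For an integer $\nu\ge1$, let $m\doteq(\nu+3)n+1$, which is odd. Take the ring $\mathbb Z_{2m}$ with loops at the points of $\mathcal L\doteq\{3n,4n,\dots,(\nu+2)n\}$ and of $\mathcal L+m$.

Let $\bar L_s\doteq(1-p)\sum_{k\ge0}p^kL_s^k$ if there is a loop at $s$, and $\bar L_s\doteq I$ otherwise. The mean update between first reaching window $s$ and reaching window $s+1$ is $\bar T_s\doteq T_s\bar L_s$.

Define $(\Omega v)(s)\doteq-v(s+m)$. Then $\Omega\bar T_s\Omega=\bar T_{s+m}$ and $\Omega\chi=\bar T_s\chi=\chi$. So the matrix
$$G\doteq\Omega\,\bar T_{m-1}\cdots\bar T_0$$
fixes $\chi$. Any $\ell_0$ with $\ell_0^\top G=\ell_0^\top$ extends to a sequence with $\ell_s^\top=\ell_{s+1}^\top\bar T_s$ and $\ell_{s+m}=\Omega\ell_s$. The following lemma is proved in Appendix B.

**Lemma 4.11.** *Let $\sigma\ne0$, and let $p>0$ be sufficiently small in terms of $(w,\alpha,\eta)$. Then $I-G$ has a one-dimensional left kernel for every $\nu$. It is spanned by a vector $\ell_0$ such that*
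$$\ell_{a+n+m}(a+j)=\Gamma+O(1)\qquad\text{for }a\in\{0,1\},\ 0\le j<n,$$
*where the $O(1)$ term is uniform in $\nu$, and $|\Gamma|\to\infty$ as $\nu\to\infty$.*

*Proof of Theorem 4.3(c).* Fix $p$ as in Lemma 4.11, with $p(2+2\alpha+2\beta)^n<1$. For one $a\in\{0,1\}$, to be chosen below, add the *chord* $a+n-1\to a+n+m$ and its translate by $m$, each taken with probability $p'$. The chain is irreducible and has cycles of coprime lengths $m$ and $n$, so Assumption 4.1 holds.

A lap starts at window $0$. If it takes the chord, it ends at window $0$. Otherwise it ends at window $m$, and we apply $\Omega$ and relabel the states. By symmetry, the laps are i.i.d. By the choice of $p$, their lengths satisfy the moment condition of Lemma 4.7. Their mean matrix is
$$G_{p'}\doteq(1-p')G+p'G',\qquad G'\doteq\bar T_{2m-1}\cdots\bar T_{a+n+m}\,B\,T_0^{\,a},$$
where $B$ is the product of the $n$ updates across the chord.

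Start these $n$ updates from $\chi$. Crossing the chord reverses the sign of $\chi$ at even lookaheads, so the TD errors are
$$\delta_j=-2(-1)^{a+j}\bar w_{n-1-j}-\beta\sum_{i<j}\delta_i,\qquad0\le j<n.$$
Solving for the partial sums gives
$$\sum_{j<n}\delta_j=2(-1)^a\sum_{k<n}\bar w_k(\beta-1)^k=2(-1)^a\beta\,U(1-\beta).$$
Since $B\chi-\chi=\alpha\sum_j\delta_je_{a+j}$, Lemma 4.11 yields
$$\ell_0^\top(G'-G)\chi=\ell_{a+n+m}^\top(B\chi-\chi)=2(-1)^a\alpha\beta\,U(1-\beta)\,\Gamma+O(1).\tag{8}$$
Fix $\nu$ so large that the two choices of $a$ give opposite signs in (8).

As $I-G$ has corank one, its adjugate is $c\,\chi\ell_0^\top$ with $c\ne0$. By Jacobi's formula,
$$\det(I-G_{p'})=-c\,p'\,\ell_0^\top(G'-G)\chi+O(p'^2).$$
For one choice of $a$ and small $p'$, this determinant is negative. Then $G_{p'}$ has a real eigenvalue above one, and Lemma 4.7 applies. ∎

## 5 Challenges and Open Problems

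Two points remain unresolved when $\gcd(w)=2$. We proved divergence in expectation but not almost surely. For returns other than the two-step return, we also do not know whether a positive zero of $\sigma$, if one exists, can be safe. Neither point affects Corollary 4.4.

Our results concern the worst case, and the divergence can be slow. The mode in Proposition 4.9 grows at a rate of order $\alpha^4$ per step. That proposition also shows that, for fixed $n\ge3$ and $\eta$, a stability threshold valid for all problems with at most $N$ states must be $O(1/N)$. We do not have a matching lower bound.

## 6 Related Work

**Average Reward RL.** The closest works are Blaser et al. (2026) and Antrobius and Zhang (2026). Both analyze the ODE for diminishing learning rates, and the counterexample in the latter is off-policy. Our $n$-step counterexamples satisfy the ergodicity and on-policy assumptions of Theorem 4.6 of Blaser et al. (2026), so their ODEs are globally asymptotically stable. Naik (2024) studies multi-step differential methods with eligibility traces. The algorithm of Tsitsiklis and Van Roy (1999) estimates the average reward from rewards alone, so it lacks the feedback that drives our examples.

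**Constant Learning Rates.** Srikant and Ying (2019), Zhang et al. (2021) and Tian et al. (2026) give finite-sample bounds for other TD algorithms under problem-dependent conditions on the learning rate. Kim et al. (2025) use implicit updates to reduce the sensitivity of average reward TD to the learning rate. The idea of analyzing TD along arbitrary sequences with a quadratic potential is due to Schapire and Warmuth (1996), who treat the discounted case. Daley et al. (2024) motivate compound returns by variance reduction. Theorem 4.3 gives stability as a separate reason to use them.

**Random Matrix Products.** Inserting a matrix rarely can change the top Lyapunov exponent discontinuously (Kifer, 1982). For this reason Theorem 4.10 does not follow from Lemma 4.8 by continuity, and we need Lemma B.2.

## 7 Conclusion

On-policy tabular $n$-step differential TD converges under diminishing learning rates, yet for $n\ge2$ every constant learning rate fails on some ergodic problem. The obstruction is a common divisor of the lookaheads. Averaging the $n$-step and $(n-1)$-step returns removes it without any additional lookahead.

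## Appendix A Mathematical Background

**Lemma A.1 (Furstenberg and Kesten, 1960; Oseledets, 1968).** *Let $G_1,G_2,\dots$ be i.i.d. invertible matrices with $\mathbb E\log^+\|G_1^{\pm1}\|<\infty$. Then $\frac1k\log\|G_k\cdots G_1\|$ converges almost surely and in mean to a constant $\lambda$, the top Lyapunov exponent. Almost surely, $\frac1k\log\|G_k\cdots G_1v\|\to\lambda$ for every $v$ outside a random proper subspace.*

## Appendix B Technical Lemmas

### Lemmas for Theorem 4.10

Let $\Pi$ be the spectral projector of $T$ onto its eigenvalues of maximal modulus. It is a real polynomial in $T$.

**Lemma B.1.** *In the setting of Theorem 4.10, $e^\top\Pi q=O(1/N)$.*

*Proof.* Let $r\doteq\lambda_{\max}(K)$, and call the roots of $f_N$ of modulus $r$ *top roots*. By Lemma 4.8, $r^N$ is bounded below by a constant greater than one for large $N$.

The pole $1-\beta$ of $F$ lies inside the unit disc, so $|F(z)|\le C|z|^n$ for $|z|\ge1$. Top roots satisfy $z^N=F(z)$. Hence $r^N$ is bounded. Since $F(1)=1$, top roots also stay away from $1$. By (5), they satisfy
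$$|f_N'(z)|=|Nz^{N-1}-F'(z)|/|H(z)|\ge cN$$
for some $c>0$. In particular, they are simple.

The polynomial $(z-1+\beta)F(z)$ has degree $n+1$ and a nonzero constant term. Therefore
$$|(z-1+\beta)F(z)|^2-r^{2N}|z-1+\beta|^2$$
is a trigonometric polynomial of degree exactly $n+1$ on the circle $|z|=r$. It vanishes at every top root, so there are at most $2n+2$ of them.

At a top root $z$, the companion matrix $K$ has right eigenvector $(z^j)_{j<N}$. Its left eigenvector $l(z)$ consists of the coefficients of $f_N(x)/(x-z)$, and the two pair to $f_N'(z)$. Writing $f_N(x)=\sum_ic_ix^i$, we have $l_j(z)=-\sum_{i\le j}c_iz^{i-j-1}$, which is bounded for $j<n$. Thus
$$e^\top\Pi q=\sum_{\text{top }z}\frac{z^N-1}{z-1}\cdot\frac{\sum_{j<n}q_jl_j(z)}{f_N'(z)}=O(1/N).\qquad∎$$

**Lemma B.2.** *Let $T$ and $L=I-qe^\top$ be invertible $N\times N$ matrices with $\rho\doteq\lambda_{\max}(T)>1$ and $e^\top\Pi q\ne1$. Choose $L$ with probability $p$ and $T$ otherwise, independently. For small $p>0$, the top Lyapunov exponent is positive.*

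*Proof.* The hypothesis says that $\Pi L$ is injective on the range of $\Pi$. Let
$$\mathcal K\doteq\{v:\Pi LT^kv=0\text{ for all }k\ge0\}.$$
This space is invariant under $T$, and hence under $\Pi$. Injectivity gives $\Pi\mathcal K=0$, so $(e^\top v)\Pi q=0$ for $v\in\mathcal K$. If $\Pi q\ne0$, then $L$ is the identity on $\mathcal K$. If $\Pi q=0$, then $\Pi L=\Pi$ and $\mathcal K=\ker\Pi$. In both cases $\mathcal K$ is invariant under $L$.

Passing to the quotient by $\mathcal K$ cannot increase the exponent. It preserves $\rho$, the invertibility of both matrices, and the injectivity above. So we may assume $\mathcal K=0$. By the Cayley–Hamilton theorem, $\max_{i<N}\|\Pi LT^iv\|$ is then a norm.

For small $c>0$, the cone $\mathcal C\doteq\{v:\|\Pi v\|\ge c\|v\|\}$ has two properties.

1. For any $v$, among any $N$ consecutive values of $k$ there is one with $LT^kv\in\mathcal C$. This follows by applying the norm above to the first of the vectors $T^kv$.
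2. There is $k_0$ such that $LT^kv\in\mathcal C$ and $\|LT^kv\|\ge\rho^{k/2}\|v\|$ for all $v\in\mathcal C$ and $k\ge k_0$. Indeed, uniformly over unit vectors in $\mathcal C$, the vector $T^kv$ grows at exponential rate $\rho$ and its direction approaches the range of $\Pi$, where $\Pi L$ is injective.

Group the random product into i.i.d. blocks $LT^k$, where $k$ has probability $p(1-p)^k$. For small $p$, property 1 shows that a block sends any vector into $\mathcal C$ with probability at least $1/(2N)$. By property 2, it sends a vector of $\mathcal C$ outside with probability at most $k_0p$. Starting in $\mathcal C$, the probability of being outside after any number of blocks is thus at most $2Nk_0p$, by induction.

By invertibility, a block changes $\log\|v\|$ by at least $-C(k+1)$. Each block is independent of its input, so its expected change is at least $\frac{\log\rho}{2p}-O(1)$. This is positive for small $p$. Lemma A.1 gives a positive exponent for the blocks, and hence for the original product. ∎

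### Proof of Lemma 4.11

Constants here depend on $(w,\alpha,\eta)$, but not on $\nu$ or on small $p$. Let $\ell_0$ be any left fixed vector of $G$. Define
$$\phi_s\doteq\ell_{s+1}(s),\qquad y_s\doteq T_s^\top\ell_{s+1}=\ell_{s+1}+\alpha\phi_sd_s.$$
Note that $\phi_{s+m}=-\phi_s$.

**Step 1: one loop.** Suppose there is a loop at $s$, and let $I_s\doteq\{s,\dots,s+n-1\}$. The loop changes only $v|_{I_s}$. It acts on $(v|_{I_s},e^\top v)$ by a fixed matrix of size $n+1$. It does nothing when $e^\top v=0$ and $v$ is constant on each parity class of $I_s$. Therefore
$$y_s^\top(\bar L_s-I)=\zeta_s^\top-\gamma_se^\top,$$
where $\zeta_s$ is supported on $I_s$ and sums to zero on each parity class, and $\|\zeta_s\|_\infty+|\gamma_s|\le Cp\max_{I_s}|y_s|$. Set $\zeta_s=0$ and $\gamma_s=0$ at all other $s$. Then
$$\ell_s-\ell_{s+1}=\alpha\phi_sd_s+\zeta_s-\gamma_se.\tag{9}$$
No other loop starts in $I_s$, so for $0\le j<n$,
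$$y_s(s+j)=\phi_{s+j}+\alpha\sum_{i=0}^j\phi_{s+i}\,d_{s+i}(s+j).\tag{10}$$
In particular, $\max_{I_s}|y_s|\le C\|\phi\|_\infty$.

**Step 2: $\phi$ nearly alternates.** Sum (9) over the ring. The left side is zero. The vectors $d_s+\eta e$ and $\zeta_s$ have coordinate sum zero, so the remaining multiple of $e$ must vanish. With the shift $(\mathsf S\phi)_j\doteq\phi_{j-1}$, we obtain
$$\alpha(I-\mathsf S^2)U(\mathsf S)\phi=\sum_s\zeta_s.$$
Taking partial sums within each parity class gives $\zeta_s=(I-\mathsf S^2)\psi_s$, with $\psi_s$ supported on $I_s$. The loop windows are disjoint, so $\psi\doteq\sum_s\psi_s$ satisfies $\|\psi\|_\infty\le Cp\|\phi\|_\infty$.

The sequence $U(\mathsf S)\phi-\psi/\alpha$ is 2-periodic and changes sign under the odd shift $m$. Hence, for a scalar $c$ that depends linearly on $\ell_0$,
$$U(\mathsf S)\phi=\tfrac{\bar n}2\,c\,\chi+\psi/\alpha.\tag{11}$$
Since $1/U$ is analytic near the unit circle, its Fourier series converges absolutely. So $U(\mathsf S)^{-1}$ is bounded in the sup norm, uniformly in $m$. As $U(\mathsf S)\chi=\frac{\bar n}2\chi$, we get $\|\phi-c\chi\|_\infty\le Cp\|\phi\|_\infty$.

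If $c=0$ and $p$ is small, then $\phi=0$. By (9) and (10), $\ell_s$ is then independent of $s$, so $\ell_0(s)=\phi_s=0$ for all $s$. The left kernel of $I-G$ therefore has dimension at most one, and exactly one because $G\chi=\chi$. We normalize $c=1$, which gives $\phi=\chi+O(p)$.

**Step 3: the loops accumulate.** Define $\Gamma\doteq\sum_{s=0}^{m-1}(\beta\phi_s+\gamma_s)$. Summing coordinate $i=a+j$ of (9) gives
$$\ell_{a+n+m}(i)=\phi_i+\sum_{s=i+1}^{a+n+m-1}(\beta\phi_s+\gamma_s)=\Gamma+O(1).$$
It remains to evaluate $\Gamma$. Sum (11) over the coordinates $0,\dots,m-1$, and use $\sum_jj\,\zeta_s(s+j)=-2e^\top\psi_s$. This gives
$$\beta\sum_{s=0}^{m-1}\phi_s=-\frac\eta{\bar n}\sum_{s\in\mathcal L}\sum_{j<n}j\,\zeta_s(s+j)+O(1).$$
Choose $v^*_s$ with $e^\top v_s^*=1$ and $v_s^*(s+j)=\eta j/\bar n$ for $0\le j<n$. Then
$$\Gamma=-\sum_{s\in\mathcal L}y_s^\top(\bar L_s-I)v_s^*+O(1).$$
The TD errors during one passage through the loop, started from $v_s^*$, are exactly the $\hat\delta_j$ of (6). Every $s\in\mathcal L$ is even, so (10) gives
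$$y_s(s+j)=\hat y_j+O(p),\qquad\hat y_j\doteq(-1)^j(1-\alpha\bar w_j)-\beta\,\mathbb I\{j\text{ even}\}.$$
Hence $y_s^\top(\bar L_s-I)v_s^*=p\alpha\sum_j\hat y_j\hat\delta_j+O(p^2)$. By (7),
$$\sum_j\hat y_j\hat\delta_j=\sum_i\big[(1-\alpha\bar w_{2i})\Delta_i-\beta\hat\delta_{2i}\big]=\alpha\sum_i\Delta_i\Big[\sum_{2i<k<n}w_k-\bar w_{2i}\Big]=-\alpha w_n\sigma.$$
We conclude that
$$\Gamma=\nu\big(p\,\alpha^2w_n\sigma+O(p^2)\big)+O(1).$$
Since $\sigma\ne0$, we have $|\Gamma|\to\infty$ as $\nu\to\infty$ for every sufficiently small $p>0$. ∎
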